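\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{center}
\Large\textbf{Necessary and Sufficient Conditions for the Consistency of Spatial Deepest Points and Depth Regions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Aaron, Cholaquidis, Fraiman and Ghattas showed that, in a separable Hilbert space, spatial deepest points converge along a weakly convergent sequence $P_n\to P$, provided that $P$ charges no sphere and has a unique deepest point. We remove the first assumption and show that having at most one deepest point is necessary and sufficient. We then turn the result into an equivalence: if $P$ is not carried by a line, $P_n\to P$ weakly if and only if the depth regions converge in Hausdorff distance. No tightness, moment or continuity assumption is needed for this. We also prove a L\'evy-type theorem for pointwise convergence of depths. Finally, for laws on a ball of $\R^d$, $d\ge2$, the depth controls the Wasserstein distance with H\"older exponent $1/(d+1)$, and this exponent is optimal.
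\end{abstract}

\section{Introduction}

A sample that is too large to be processed at once can be cut into blocks, and the estimates from the blocks can be merged by taking a deepest point. This is the robust fusion method of Aaron et al.\ \cite{acfg}. It rests on their Theorem 1, which concerns the spatial depth $D$ of \cite{ch96,vz} in a separable Hilbert space. That theorem says that if $P_n\to P$ weakly, $P$ gives no mass to any sphere (their hypothesis H1), and $D(\cdot,P)$ has a unique maximizer, then the maximizers of $D(\cdot,P_n)$ converge to it. Hypothesis H1 excludes estimators with atoms and estimators normalized to unit length. In this paper we determine the exact relation between weak convergence and the convergence of deepest points and depth regions.

Much is known in the direction that goes from measures to depths. The convergence of spatial medians and quantiles, defined as minimizers of a convex criterion, is studied in \cite{kem,cc14a,romon}, and uniformly in the quantile index, in finite dimension, in \cite{pr}. Uniform limit theorems on compact sets are given in \cite{cc14b}. Recently Gnettner, Yeon and Kokoszka \cite{gyk} proved a dimension-free $n^{-1/2}$ rate for the empirical depth over all of $\R^d$.

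In the opposite direction, the results on spatial depth that we know of are uniqueness theorems. Koltchinskii \cite{kol} proved that the spatial distribution function determines a law on $\R^d$, and Gonz\'alez-Sanz and Konen \cite{gsk} proved that the spatial depth determines the law. There is a parallel literature in convex analysis. The slope determines a convex function that is bounded below, up to a constant \cite{bcd,psv}. Stability results are given in \cite{dd}, assuming control of the functions on their sets of minimizers, and in \cite{dst} in finite dimension.

Our results are the following.
\begin{itemize}
\item Deepest points converge along every sequence $P_n\to P$ if and only if $D(\cdot,P)$ has at most one maximizer (Theorem \ref{t1}). Thus H1 is not needed. If $P$ is not carried by a line, neither hypothesis of \cite{acfg} is needed.
\item For such a $P$ all the depth regions converge, and their convergence is \emph{equivalent} to $P_n\to P$ (Theorem \ref{t2}). The converse implication, in infinite dimension, is the main contribution. It takes the uniqueness theorem of \cite{gsk} to a continuity theorem.
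\item Under a mild condition on $P$ alone, pointwise convergence of the depths is already equivalent to weak convergence (Theorem \ref{t3}).
\item For laws on the unit ball of $\R^d$, $d\ge2$, the converse holds with a H\"older modulus whose optimal exponent is $1/(d+1)$ (Theorem \ref{t4}).
\end{itemize}

A toy example shows why the converse cannot be obtained from uniqueness by a compactness argument. Let $P_n$ be uniform on orthonormal vectors $e_1,\dots,e_n$, and put $\rho^2=1+\|x\|^2$. The unit vector in the direction of $x-e_i$ is within $2|\langle x,e_i\rangle|/\rho^2$ of $(x-e_i)/\rho$. Averaging over $i$ and using Bessel's inequality,
$$\sup_x\Big|D(x,P_n)-1+\frac{\|x\|}{\sqrt{1+\|x\|^2}}\Big|\le\frac2{\sqrt n}.$$
So the depths converge uniformly on the whole space and the supports are bounded, yet no subsequence of $(P_n)$ converges weakly. Tightness has to come from the fact that the limit is itself a depth.

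Section \ref{s2} contains the four theorems and their proofs. Section \ref{s3} applies them to robust fusion, and Section \ref{s4} concludes.

\section{A general setup for the convergence of spatial depths}\label{s2}

Let $\HH\neq\{0\}$ be a real separable Hilbert space with orthonormal basis $(e_k)$. A \emph{law} is a Borel probability measure on $\HH$. It is \emph{collinear} if it is carried by a line. Put $s(x)=x/\|x\|$ and $s(0)=0$, and recall that $\|s(x+y)-s(x)\|\le2\|y\|/\|x\|$. For a law $Q$ define
$$F_Q(x)=\int s(x-z)\,Q(dz),\qquad D(x,Q)=1-\|F_Q(x)\|,$$
$$f_Q(x)=\int(\|x-z\|-\|z\|)\,Q(dz).$$
The function $f_Q$ is convex and $1$-Lipschitz, and $f_Q(0)=0$. Its derivative in a unit direction $v$ is $f_Q'(x;v)=\langle F_Q(x),v\rangle+Q\{x\}$. Hence $\partial f_Q(x)$ is the closed ball with centre $F_Q(x)$ and radius $Q\{x\}$, and the slope of $f_Q$ is
$$\sigma_Q(x)=\dist(0,\partial f_Q(x))=(\|F_Q(x)\|-Q\{x\})_+.$$
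Dominated convergence and the triangle inequality give
\begin{gather}
\lim_{\delta\downarrow0}F_Q(x+\delta v)=F_Q(x)+Q\{x\}v\qquad(\|v\|=1),\label{lim}\\
f_Q(x)\ge\|x\|-2\int\min(\|x\|,\|z\|)\,Q(dz).\label{growth}
\end{gather}
By \eqref{growth}, $f_Q(x)/\|x\|\to1$ as $\|x\|\to\infty$, uniformly over any tight family of laws. So $f_Q-\langle u,\cdot\rangle$ has minimizers when $\|u\|<1$. For $u=0$ they are the \emph{medians} of $Q$.

For $0<\alpha\le1$ the \emph{depth region}, with the correction for atoms of Vardi and Zhang \cite{vz}, is
\begin{align*}
\RR_\alpha(Q)&=\{x:D(x,Q)+Q\{x\}\ge\alpha\}=\{\sigma_Q\le1-\alpha\}\\
&=\bigcup_{\|u\|\le1-\alpha}\argmin\,(f_Q-\langle u,\cdot\rangle).
\end{align*}

We will also use smoothed versions of these objects. For $t>0$ write $\rho=(\|x-z\|^2+t^2)^{1/2}$ and
$$f^t_Q(x)=\int(\rho-\|z\|)\,dQ,\quad F_Q^t(x)=\nabla f_Q^t(x)=\int\frac{x-z}\rho\,dQ,\quad w_Q^t(x)=\int\frac t\rho\,dQ,$$
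and set $f_Q^0=f_Q$. The last two integrands are bounded by $1$ and are $1/t$-Lipschitz in $x$ and in $z$. Since $0\le\rho-\|x-z\|\le t$, we have $0\le f_Q^t-f_Q\le t$ and
\begin{equation}\label{smooth}
\|F_Q^t(x)-F_Q(x)\|+Q\{x\}\le w_Q^t(x),\quad\text{so that}\quad\big|\|F_Q^t\|-\sigma_Q\big|\le w_Q^t.
\end{equation}
When $P_n$ and $P$ are given, we replace the subscript $P_n$ by $n$ and omit the subscript $P$. We write $X_n$ and $X$ for random elements with these laws.

Three lemmas will be needed. The first two are standard.

\begin{lem}\label{strong}
If $P$ is not collinear, then for each ball there is $\mu>0$ such that $f^t$ is $\mu$-strongly convex on that ball for all $t\in[0,1]$.
\end{lem}
\begin{proof}
Take three non-collinear points $z_1,z_2,z_3\in\supp P$. There is $\delta>0$ such that every line $\ell$ is at distance at least $2\delta$ from some $z_i$. For $z\in B(z_i,\delta)$, the second derivative of $\rho$ along $\ell$ is $(\dist(z,\ell)^2+t^2)/\rho^3\ge\delta^2/\rho^3$, and $\rho$ is uniformly bounded for $x$ in the given ball. For all other $z$, $\rho$ is convex in $x$. Finally, $\min_iP(B(z_i,\delta))>0$.
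\end{proof}

\begin{lem}\label{defect}
Suppose that $(\|X_n\|)$ is tight. Every subsequence has a further subsequence along which
$$\big((\langle X_n,e_k\rangle)_k,\|X_n\|^2\big)\to\big((\langle Z,e_k\rangle)_k,\|Z\|^2+V\big)$$
in law for the product topology, with $Z\in\HH$ and $V\ge0$. Jointly with this, $\langle u,X_n\rangle\to\langle u,Z\rangle$ and $\|x-X_n\|^2\to\|x-Z\|^2+V$ in law for all $u,x\in\HH$. If $V=0$ a.s., then $X_n\to Z$ in law in $\HH$ along this subsequence.
\end{lem}
\begin{proof}
The set $\{(a,b):\sum a_k^2\le b\}$ is closed, its part $\{b\le M\}$ is compact, and $(a,b)\mapsto\sum a_k\langle u,e_k\rangle$ is continuous on it. Prokhorov's theorem gives the first two claims. Let $\Pi_N$ be the projection on the span of $e_1,\dots,e_N$. If $V=0$, then $\Pi_NX_n\to\Pi_NZ$ and $\|X_n-\Pi_NX_n\|\to\|Z-\Pi_NZ\|$ in law, and \cite[Theorem 3.2]{bil} applies.
\end{proof}

The next lemma is a sequential form of the fact that $f_Q$ determines $Q$; see \cite{gk,kol,lyons} for results of that kind.

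\begin{lem}\label{pot}
$P_n\to P$ weakly if and only if $f_n\to f$ uniformly on bounded sets.
\end{lem}
\begin{proof}
For $\|x\|\le L$ the functions $z\mapsto\|x-z\|-\|z\|$ are $2$-Lipschitz and bounded by $L$. Weak convergence is uniform over such classes \cite[Theorem 11.3.3]{dud}. This gives the direct implication.

Conversely, for all $x$ and all $M>0$,
\begin{align*}
f_n(x)+f_n(-x)&\le2\int\big(\sqrt{\|x\|^2+\|z\|^2}-\|z\|\big)dP_n\\
&\le2\|x\|P_n(\|z\|\le M)+\|x\|^2/M.
\end{align*}
Divide by $2\|x\|$, and let $n$, then $M$, then $\|x\|$ tend to infinity. By \eqref{growth}, $(\|X_n\|)$ is tight. If $\dim\HH<\infty$, every limit point $Q$ of $(P_n)$ satisfies $f_Q=f$, hence $F_Q=F$, hence $Q=P$ by \cite[Theorem 2.5]{kol}.

Let $\dim\HH=\infty$. For every $Q$ we have $f_Q(x+te_k)\to f_Q^t(x)$ as $k\to\infty$. Therefore $f_n^t(x)\to f^t(x)$ for all $x$ and $t$. These functions are convex and differentiable in $t>0$, so their derivatives converge: $w_n^t(x)\to w^t(x)$. With $(Z,V)$ as in Lemma \ref{defect}, we obtain
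$$\E(\|x-Z\|^2+V+t^2)^{-1/2}=\E(\|x-X\|^2+t^2)^{-1/2},\qquad t>0.$$
Differentiating repeatedly in $t^2$ at $t=1$ and using the Weierstrass theorem, we see that $\|x-Z\|^2+V$ and $\|x-X\|^2$ have the same law. In particular
$$\E\, e^{2\langle x,Z\rangle-\|Z\|^2-V}=\E\, e^{2\langle x,X\rangle-\|X\|^2},\qquad x\in\HH.$$
By uniqueness of Laplace transforms, $P(A)=\E[e^{-V};Z\in A]$ for all Borel sets $A$. Thus $V=0$ a.s.\ and $Z$ has law $P$. Lemma \ref{defect} finishes the proof.
\end{proof}

\subsection{Consistency of the deepest point}

The supremum of the depth need not be attained, even for an empirical measure. We therefore call $(x_n)$ \emph{asymptotically deepest} for $(P_n)$ if
$$\sup_xD(x,P_n)-D(x_n,P_n)\to0.$$
This includes every sequence of exact maximizers. All our statements are deterministic, so for random $P_n$ they apply to each realization.

\begin{thm}\label{t1}
For any law $P$ the following are equivalent.
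\begin{enumerate}
\item[(a)] $D(\cdot,P)$ has at most one maximizer.
\item[(b)] Whenever $P_n\to P$ weakly, every asymptotically deepest sequence converges in norm.
\end{enumerate}
In that case $P$ has a unique median $\theta$. It is the limit in (b), and it is the maximizer in (a) if there is one. Every non-collinear law satisfies (a).
\end{thm}

\begin{proof}
If (a) fails, take $P_n=P$ and alternate between two maximizers. Thus (b) implies (a).

Now let $P$ be arbitrary and let $\theta$ be a median of $P$. Put $p=P\{\theta\}$ and $r=\|F(\theta)\|$, so that $r\le p$, and define
$$c(\epsilon)=\inf_{\|v\|=1}\frac{f(\theta+\epsilon v)-f(\theta)}\epsilon,\qquad\kappa(P)=\inf_x\|F(x)\|.$$
By convexity, $c(\epsilon)$ decreases to $\min_{\|v\|=1}f'(\theta;v)=p-r$ as $\epsilon\downarrow0$, and
\begin{equation}\label{outside}
\|F(x)\|\ge\sigma(x)\ge c(\epsilon)\qquad\text{if }\|x-\theta\|\ge\epsilon.
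\end{equation}
Combining this with \eqref{lim}, for $v$ opposite to $F(\theta)$, gives
\begin{equation}\label{kappa}
\kappa(P)=\min(r,p-r)\le b:=\min(p/2,\,p-r).
\end{equation}

\emph{Claim: if $c(\epsilon)=p-r$ for some $\epsilon>0$, then $P$ is collinear and $\|F\|=p-r$ on an open segment.} If $P$ were not collinear, Lemma \ref{strong} would give
\begin{equation}\label{cone}
c(\epsilon)\ge p-r+\mu\epsilon/2.
\end{equation}
So $P$ is collinear. For unit $v$, the value $f(\theta+\epsilon v)$ is then a continuous function of the projection of $v$ on the finite-dimensional span of $\supp P-\theta$. Hence the infimum $c(\epsilon)$ is attained at some $v$. Since $f'(\theta;v)\ge p-r$, the function $f$ is affine on $[\theta,\theta+\epsilon v]$ with slope $p-r$. The convex function $\|\cdot-z\|$ must then be affine on this segment for $P$-almost every $z$. This means that $z$ lies on $\theta+\R v$, outside the open segment. Thus $F=(p-r)v$ on the open segment, which proves the claim.

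If $P$ is not collinear, \eqref{outside}--\eqref{cone} show that no $x\ne\theta$ maximizes the depth, so (a) holds.

Assume (a). Then
\begin{equation}\label{gap}
c(\epsilon)>b\qquad\text{for all }\epsilon>0.
\end{equation}
Indeed, otherwise $c(\epsilon)=p-r\le p/2$. This gives $\kappa(P)=p-r$, and the claim yields a segment of maximizers. By \eqref{outside}, \eqref{kappa} and \eqref{gap}, no $x\neq\theta$ is a median or a maximizer of the depth.

Let $P_n\to P$. The convexity argument behind \eqref{outside} applies to $f_n$ with the same centre $\theta$. So Lemma \ref{pot} gives
\begin{equation}\label{outn}
\liminf_n\inf_{\|x-\theta\|\ge\epsilon}\sigma_n(x)\ge c(\epsilon)>b\ge0.
\end{equation}
In particular, any medians $\theta_n$ of $P_n$ converge to $\theta$. Put $p_n=P_n\{\theta_n\}$ and $r_n=\|F_n(\theta_n)\|$. The portmanteau theorem gives $\limsup p_n\le p$. Moreover, for each $\delta>0$,
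$$p_n-r_n\le\inf_{\|v\|=1}\frac{f_n(\theta_n+\delta v)-f_n(\theta_n)}\delta\longrightarrow c(\delta),$$
so $\limsup(p_n-r_n)\le p-r$. By \eqref{kappa} applied to $P_n$, $\limsup\kappa(P_n)\le b$. An asymptotically deepest sequence therefore satisfies $\limsup\|F_n(x_n)\|\le b$. By \eqref{outn} it eventually lies in $B(\theta,\epsilon)$.
\end{proof}

\begin{rmk}
The argument of \cite{acfg} goes through uniform convergence of the depths, which fails in this generality. Even the maximal depth need not converge. For $P=\delta_0$ and $P_n=\frac34\delta_0+\frac14\delta_{e_1/n}$, it equals $1$ for $P$ and $3/4$ for every $P_n$.
\end{rmk}

\subsection{Depth regions and weak convergence}

For a non-collinear law, Theorem \ref{t1} concerns the top region $\RR_1(P)=\{\theta\}$. We now treat all the regions together. Let $d_H$ denote the Hausdorff distance.

\begin{thm}\label{t2}
Let $P$ be a non-collinear law and let $(P_n)$ be any sequence of laws. The following are equivalent.
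\begin{enumerate}
\item[(a)] $P_n\to P$ weakly.
\item[(b)] $\sup_{\alpha_0\le\alpha\le1}d_H(\RR_\alpha(P_n),\RR_\alpha(P))\to0$ for every $\alpha_0\in(0,1)$.
\item[(c)] $d_H(\RR_\alpha(P_n),\RR_\alpha(P))\to0$ for all $\alpha$ in a dense subset of $(0,1)$.
\end{enumerate}
If $P$ has no atoms, they are also equivalent to
\begin{enumerate}
\item[(d)] $\sup_{x\in\HH}|D(x,P_n)-D(x,P)|\to0$.
\end{enumerate}
\end{thm}

The proof relies on the following proposition. The use of gradient flows to compare convex functions through their slopes comes from \cite{bcd,psv,dd}. Here nothing is known about the minimizers of $f_n$, and the smoothed gradients can only be compared outside an exceptional set. We follow the flow of the sum of the two functions and show that crossing that set costs little.

\begin{prop}\label{key}
Let $P$ be non-collinear. Suppose that, for all $t>0$ and $L>0$,
\begin{equation}\label{star}
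\limsup_n\sup_{\|x\|\le L}\Big\{\big|\|F_n^t(x)\|-\|F^t(x)\|\big|-w_n^t(x)-w^t(x)\Big\}\le0.
\end{equation}
Then $P_n\to P$ weakly.
\end{prop}

\begin{proof}
We use standard facts about a convex function $g$ with Lipschitz gradient \cite{bre}. The flow $\dot\gamma=-\nabla g(\gamma)$ exists for all positive times, $\|\nabla g(\gamma)\|$ is non-increasing, and $g(\gamma)$ decreases to $\inf g$. If two trajectories stay in a ball where $g$ is $\mu$-strongly convex, their distance at time $T$ is at most $e^{-\mu T}$ times their initial distance.

\emph{Step 1: the exceptional set.} Let $\eta\in(0,1)$, $t=\eta^3$ and
$$E_n=\{w_n^t>2\eta\}\cup\{w^t>2\eta\}.$$
For any law $Q$ we have $w_Q^t(x)\le Q(B(x,\eta^2))+\eta$. A $2\eta^2$-separated subset of $\{w_Q^t>2\eta\}$ thus has at most $1/\eta$ points. Taking maximal such subsets, we cover $E_n$ by at most $2/\eta$ balls of radius $2\eta^2$. Consequently, with $|\cdot|$ denoting outer Lebesgue measure,
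\begin{equation}\label{small}
|\varphi(E_n)|\le8K\eta\quad\text{for every $K$-Lipschitz }\varphi:\HH\to\R.
\end{equation}
By \eqref{star}, for each $L$ and all large $n$,
\begin{equation}\label{good}
\big|\|F_n^t\|-\|F^t\|\big|\le5\eta\quad\text{on }\bar B(0,L)\setminus E_n.
\end{equation}

\emph{Step 2: a uniform lower bound for $f_n$.} Choose $x_0$ with $P\{x_0\}=0$. As $P$ is not collinear, $\|F(x_0)\|<1$. Also $F^t(x)\to F(x_0)$ as $(x,t)\to(x_0,0)$. Hence there are $a,\delta\in(0,1)$ such that $\|F^t\|\le1-4a$ on $\bar B(x_0,\delta)$ for all $t\le\delta$. By convexity and \eqref{growth}, there is $L_0>\|x_0\|+1$ such that
$$\|F^t(x)\|\ge\frac{f^t(x)-f^t(0)}{\|x\|}\ge1-a\qquad(\|x\|\ge L_0,\ t\le1).$$
Apply Step 1 with $5\eta\le a$, $8\eta<\delta$ and $L=L_0+1$. Using \eqref{small} for $\|\cdot-x_0\|$ and for $\|\cdot\|$, we find a point $y_n\in\bar B(x_0,\delta)\setminus E_n$ and a sphere, centred at $0$ with radius in $[L_0,L_0+1]$, that misses $E_n$.

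For large $n$, \eqref{good} gives $\|F_n^t(y_n)\|\le1-3a$, while $\|F_n^t\|\ge1-2a$ on the sphere. The gradient flow of $f_n^t$ started at $y_n$ therefore never reaches the sphere. Since $f_n^t(x)\ge-\|x\|$, it follows that $\inf f_n^t\ge-L_0-1$. Thus
\begin{equation}\label{below}
\inf f_n\ge-L_0-2\qquad\text{for all large }n.
\end{equation}

\emph{Step 3: comparison.} Fix $R,T>0$ and a new $\eta\in(0,1)$, and let $t=\eta^3$. Put $g=f_n^t+f^t$ and $h=f_n^t-f^t$. For $\|x\|\le R$ let $\gamma_x$ be the gradient flow of $g$ started at $x$. By \eqref{below}, for large $n$,
$$f(\gamma_x)\le g(\gamma_x)+L_0+2\le g(x)+L_0+2\le2R+L_0+4.$$
So $\gamma_x$ stays in a ball $\bar B(0,L)$ that depends only on $R$ and $P$. By Lemma \ref{strong}, $g$ is $\mu$-strongly convex on this ball, with $\mu$ independent of $n$, $\eta$ and $T$. Hence $\|\gamma_x(T)-\gamma_0(T)\|\le Re^{-\mu T}$.

The function $\phi=h\circ\gamma_x$ is $C^1$, and
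$$\phi'=-\langle F_n^t-F^t,F_n^t+F^t\rangle(\gamma_x)=\|F^t(\gamma_x)\|^2-\|F_n^t(\gamma_x)\|^2.$$
Let $A$ be the closed set of times in $[0,T]$ at which $\gamma_x\notin E_n$. By \eqref{good}, $|\phi(A)|\le\int_A|\phi'|\le10\eta T$. The image of the remaining times lies in $h(E_n)$, which has measure at most $16\eta$ by \eqref{small}. Since $\phi([0,T])$ is an interval, $|\phi(T)-\phi(0)|\le10\eta T+16\eta$.

We apply this bound at $x$ and at $0$. As $h$ is $2$-Lipschitz, $|h-(f_n-f)|\le t\le\eta$ and $f_n(0)=f(0)=0$, we get
$$\limsup_n\sup_{\|x\|\le R}|f_n(x)-f(x)|\le20\eta T+34\eta+2Re^{-\mu T}.$$
Let $\eta\to0$ and then $T\to\infty$, and apply Lemma \ref{pot}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(a)$\Rightarrow$(b). By \eqref{growth} and tightness, a single ball $B$ contains all minimizers $q_n$ of $f_n-\langle u,\cdot\rangle$ and $q$ of $f-\langle u,\cdot\rangle$, for all $n$ and all $\|u\|\le1-\alpha_0$. For a common $u$, Lemma \ref{strong} gives
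$$\tfrac\mu2\|q_n-q\|^2\le f(q_n)-f(q)-\langle u,q_n-q\rangle\le2\sup_B|f_n-f|.$$
The right-hand side does not depend on $u$, and it tends to $0$ by Lemma \ref{pot}.

(b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). Fix $t>0$ and $\epsilon\in(0,1)$. Choose a finite set of levels from (c) that meets every subinterval of $[0,1]$ of length $\epsilon$. Let $\delta_n\to0$ be strictly larger than the Hausdorff distances at these levels.

Every $x$ is within $\delta_n$ of a point $x'$ with $\sigma_n(x')\le\sigma(x)+\epsilon$. Indeed, if $\sigma(x)+\epsilon\ge1$, take $x'=x$. Otherwise choose a level $\alpha$ with $\sigma(x)\le1-\alpha\le\sigma(x)+\epsilon$. Then $x\in\RR_\alpha(P)$, and we take $x'\in\RR_\alpha(P_n)$ within $\delta_n$ of $x$. By \eqref{smooth} and the Lipschitz bounds,
\begin{align*}
\|F_n^t(x)\|&\le\sigma_n(x')+w_n^t(x)+2\delta_n/t\\
&\le\|F^t(x)\|+w^t(x)+w_n^t(x)+\epsilon+2\delta_n/t.
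\end{align*}
The same holds with $P$ and $P_n$ exchanged. This proves \eqref{star}, and Proposition \ref{key} gives (a).

(d)$\Rightarrow$(a). By \eqref{smooth}, (d) implies \eqref{star}.

(a)$\Rightarrow$(d). For fixed $t$, the integrands defining $F^t$ and $w^t$ are bounded and Lipschitz, uniformly in $x$. Testing against unit vectors, we get $F_n^t\to F^t$ and $w_n^t\to w^t$ uniformly on $\HH$. By \eqref{smooth},
\begin{equation}\label{forward}
\|F_n(x)-F(x)\|\le2w^t(x)+o(1),\quad\text{uniformly in }x.
\end{equation}
Now $w^t(x)\le P(B(x,\sqrt t))+\sqrt t$, and this tends to $0$ uniformly in $x$ as $t\to0$. Otherwise there would be balls with radii tending to $0$ and masses bounded below. Some point would belong to infinitely many of them, and it would be an atom.
\end{proof}

\begin{rmk}
The restriction on $P$ cannot simply be dropped. If $y\ne z$ and $P=\frac12(\delta_y+\delta_z)$, then $\RR_1(P)=[y,z]$. After moving any positive amount of mass from $z$ to $y$, the top region is $\{y\}$.
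\end{rmk}

\subsection{Pointwise convergence of the depth}

In infinite dimension, pointwise convergence of characteristic functions does not imply weak convergence, even when the limit is Gaussian (consider $X+e_n$). The spatial depth behaves better. We need the following assumption, in which $\theta$ is the median of $P$.

\medskip
\textbf{H2} At least one of the following holds: $\dim\HH<\infty$, $\ \E\|X-\theta\|^{-1}<\infty$, $\ \E\|X\|^2<\infty$.
\medskip

The second alternative holds, whatever the tails of $P$, as soon as one two-dimensional marginal of $P$ has a bounded density.

\begin{thm}\label{t3}
Let $P$ be a non-collinear law satisfying H2, and let $(P_n)$ be any sequence of laws. Then $P_n\to P$ weakly if and only if $D(x,P_n)\to D(x,P)$ for every $x$ with $P\{x\}=0$.
\end{thm}

\begin{proof}
Inequality \eqref{forward} holds for any weak limit $P$, and $w^t(x)\to P\{x\}$ as $t\to0$. This gives the direct implication.

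For the converse, the expression in braces in \eqref{star} is $4/t$-Lipschitz in $x$. By \eqref{smooth}, its upper limit is non-positive on a dense set. If $\dim\HH<\infty$, compactness gives \eqref{star} and we are done.

Let $\dim\HH=\infty$, and translate so that $\theta=0$. Put
$$\Phi_Q(x,t)=(F_Q^t(x),w_Q^t(x))=\int s\big((x-z,t)\big)\,Q(dz)\in\HH\times\R,\qquad G_Q=\|\Phi_Q\|.$$
Differentiating in $t$ shows that, for $0<t'<t$,
\begin{equation}\label{vert}
|G_Q(x,t)-G_Q(x,t')|\le(t-t')\int(\|x-z\|^2+t'^2)^{-1/2}dQ.
\end{equation}

\emph{Step 1: $G_n\to G$ pointwise on $\HH\times(0,\infty)$.} Let $\beta_k=\int|\langle x-z,e_k\rangle|\rho^{-1}dQ$, so that $\sum_k\beta_k^2\le1$. We have
$$\Big\|s(x+te_k-z)-\frac{x+te_k-z}\rho\Big\|\le\Big|1-\frac{\|x+te_k-z\|^2}{\rho^2}\Big|\le\frac{2|\langle x-z,e_k\rangle|}\rho.$$
Also $\|F_Q^t(x)+w_Q^t(x)e_k\|^2$ differs from $G_Q(x,t)^2$ by at most $2\beta_k$. Hence $\|F_Q(x+te_k)\|$ differs from $G_Q(x,t)$ by at most $2\beta_k+\sqrt{2\beta_k}$, and
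$$\Big|\frac1N\sum_{k\le N}\|F_Q(x+te_k)\|-G_Q(x,t)\Big|\le4N^{-1/4}\quad\text{for every law }Q.$$
So $G_n(x,t)\to G(x,t)$ whenever no $x+te_k$ is an atom of $P$. For a given $x$ this excludes countably many $t$, and \eqref{vert} extends the convergence to them.

\emph{Step 2: $(\|X_n\|)$ is tight.} Suppose that $\|X_n\|\to S\in[0,\infty]$ in law along a subsequence, and let $\lambda=\Pr(S=\infty)$. With the functions of $S$ extended by continuity,
$$G(0,t)^2\le\Big(\E\frac S{\sqrt{S^2+t^2}}\Big)^2+\Big(\E\frac t{\sqrt{S^2+t^2}}\Big)^2.$$
Letting $t\to\infty$ gives $1\le\lambda^2+(1-\lambda)^2$, so $\lambda\in\{0,1\}$. If $\lambda=1$, then \eqref{vert} for $P_n$ shows that $G(0,\cdot)$ is constant, hence equal to $1$. This forces $P$ to be a point mass. So $\lambda=0$.

Now take a subsequence and $(Z,V)$ as in Lemma \ref{defect}, and let $Q$ be the law of $Z$. \emph{It suffices to prove that $V=0$ a.s.} In that case the subsequence converges to $Q$, so $G_Q=G$. The constant sequence $Q$ then satisfies \eqref{star}, and Proposition \ref{key} gives $Q=P$. Write
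$$S=(\|Z\|^2+V)^{1/2},\qquad\tilde\rho=(\|x-Z\|^2+V+t^2)^{1/2}.$$

\emph{Step 3: the case $a:=\E\|X\|^{-1}<\infty$.} Here $P\{0\}=0$ and $F(0)=0$. By dominated convergence, as $\epsilon\downarrow0$,
$$\epsilon^{-1}\Phi(\epsilon x,\epsilon t)\to(ax-\Gamma x,at),\qquad\Gamma=\E\frac{X\otimes X}{\|X\|^3},\qquad\tr\Gamma=a.$$
In particular $G(0,t)=at+o(t)$. The vectors $\Phi_n(x,t)$ converge weakly in $\HH\times\R$ to $\tilde\Phi(x,t)=\E[(x-Z,t)/\tilde\rho]$. Hence $\|\tilde\Phi\|\le G$.

Looking at the last coordinate of $\tilde\Phi(0,t)$ as $t\downarrow0$, we get $\E S^{-1}\le a$. On the other hand, apply \eqref{vert} to $P_n$ at $x=0$, and let $n\to\infty$ and then $t'\downarrow0$. This gives $G(0,t)\le t\,\E S^{-1}$. Therefore $\E S^{-1}=a$. Since $G(0,0+)=0$, we also have $\E[Z/S]=0$. Dominated convergence now yields
$$\epsilon^{-1}\tilde\Phi(\epsilon x,\epsilon t)\to(ax-\tilde\Gamma x,at),\qquad\tilde\Gamma=\E\frac{Z\otimes Z}{S^3}.$$
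From $\|\tilde\Phi\|\le\|\Phi\|$ we obtain $(aI-\tilde\Gamma)^2\le(aI-\Gamma)^2$. Both $aI-\tilde\Gamma$ and $aI-\Gamma$ are positive operators, and the square root is operator monotone. So $\tilde\Gamma\ge\Gamma$. Taking traces, $\E[\|Z\|^2/S^3]\ge\E S^{-1}$, that is, $\E[V/S^3]\le0$. Thus $V=0$.

\emph{Step 4: the case $\E\|X\|^2<\infty$.} Primes denote independent copies. Along a further subsequence we also have, jointly in law,
$$\|X_n-X_n'\|^2\to\|Z-Z'\|^2+\Delta,\qquad\Delta\ge(\sqrt V-\sqrt{V'})^2.$$
The inequality follows from the triangle inequality for the components orthogonal to $e_1,\dots,e_N$, on letting $n$ and then $N$ tend to infinity.

Let $U_n=s((x-X_n,t))$. Then $2(1-G_n(x,t)^2)=\E\|U_n-U_n'\|^2$. For nonzero $y,y'$,
$$\|s(y)-s(y')\|^2=\frac{\|y-y'\|^2-(\|y\|-\|y'\|)^2}{\|y\|\|y'\|}.$$
Since $\|U_n-U'_n\|\le2$, we may pass to the limit:
\begin{equation}\label{pair}
2(1-G(x,t)^2)=\E\,\frac{\|Z-Z'\|^2+\Delta-(\tilde\rho-\tilde\rho')^2}{\tilde\rho\tilde\rho'}.
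\end{equation}
The integrand lies between $0$ and $4(S+S')^2/(\|x\|^2+t^2)$, as one sees by comparing $U_n$ and $U_n'$ with $s((x,t))$. The same formula and bound hold with $(X,X',0,0,0)$ in place of $(Z,Z',V,V',\Delta)$.

Take $\|x\|^2+t^2=1$, evaluate both formulas at $(Mx,Mt)$, multiply by $M^2$ and let $M\to\infty$. For $x=0$, Fatou's lemma gives $\E(\|Z-Z'\|^2+\Delta)<\infty$. So $\E(S-S')^2<\infty$, and $\E S^2<\infty$ by independence. Dominated convergence now gives, for all $\|x\|<1$,
$$\E\|X-X'\|^2-\E\langle x,X-X'\rangle^2=\E\|Z-Z'\|^2+\E\Delta-\E\langle x,Z-Z'\rangle^2.$$
The constant terms agree, and so do the two quadratic forms in $x$. Taking the traces of the latter, we find $\E\Delta=0$. Hence $V=V'$ a.s., so $V$ is a constant $v_0$. Then \eqref{pair} reads $G(x,t)=G_Q(x,\sqrt{t^2+v_0})$.

Suppose $v_0>0$. The function $\psi=G_Q(\cdot,\sqrt{v_0})$ is positive and differentiable, and it equals $\|F\|$ off the atoms of $P$. Put $p=P\{0\}$. By \eqref{lim}, $\psi(0)=\|F(0)+pv\|$ for every unit $v$. As $\|F(0)\|\le p$, this forces $F(0)=0$ and $\psi(0)=p$. By \eqref{outside}, \eqref{cone} and continuity, $\psi(x)\ge\psi(0)+\mu\|x\|/2$ near $0$. This contradicts differentiability, so $V=0$.
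\end{proof}

\subsection{The optimal modulus in finite dimension}

Let $W_1$ be the Wasserstein distance of order one, and put
$$d_D(P,Q)=\sup_{x\in\R^d}|D(x,P)-D(x,Q)|.$$

\begin{thm}\label{t4}
Let $d\ge2$. There is $C_d$ such that all laws $P,Q$ on the closed unit ball of $\R^d$ satisfy
$$W_1(P,Q)\le C_d\,d_D(P,Q)^{1/(d+1)}.$$
The exponent is optimal, even for fixed $P$: if $P$ is uniform on the ball, there are laws $P_k$ on the ball and constants $c,C>0$ with $W_1(P_k,P)\ge c/k$ and $d_D(P_k,P)\le Ck^{-d-1}$ for all $k\ge4$.
\end{thm}

We will use the following consequence of \cite[Theorem 3.1, (3.3)]{dd}.

\medskip
\textbf{Theorem (Daniilidis and Drusvyatskiy).} Let $g_1,g_2:\R^d\to\R$ be convex, with $\mathcal M=\argmin g_1\ne\emptyset$. If the slope of $g_2$ exceeds that of $g_1$ by at most $\epsilon\ge0$ everywhere, then
$$g_2(x)-g_1(x)\le K_d\,\epsilon\dist(x,\mathcal M)+\sup_{\mathcal M}(g_2-g_1)_+,$$
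where $K_d$ depends only on $d$.

\begin{proof}[Proof of Theorem \ref{t4}]
\emph{Upper bound.} Let $\epsilon\in(0,1]$ satisfy $d_D(P,Q)\le\epsilon$. Take norms in \eqref{lim} and maximize over $v$. This shows that $\|F_P(x)\|+P\{x\}$ and $\|F_Q(x)\|+Q\{x\}$ differ by at most $\epsilon$. Hence $|P\{x\}-Q\{x\}|\le2\epsilon$ and $|\sigma_P-\sigma_Q|\le3\epsilon$.

Put $g_1=f_P-\min f_P$ and $g_2=f_Q-\min f_Q$. All medians lie in the unit ball. So at a median $y$ of $P$, convexity gives $g_2(y)\le2\sigma_Q(y)\le6\epsilon$. By the quoted theorem and symmetry, $h=g_1-g_2$ satisfies
\begin{equation}\label{hbound}
|h(x)|\le C\epsilon(1+\|x\|).
\end{equation}

Let $\Lambda$ be the Fourier multiplier $\|\xi\|^{d+1}$. For $\psi\in C_c^\infty$ we have $\int\Lambda\psi=0$ and $|\Lambda\psi(y)|\le C_\psi(1+\|y\|)^{-2d-1}$. Since $\|x\|$ is a constant multiple of $\int(1-\cos\langle x,\xi\rangle)\|\xi\|^{-d-1}d\xi$, Fubini's theorem gives the classical inversion formula (see also \cite{konen})
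$$\psi(z)=c_d\int\|x-z\|\Lambda\psi(x)\,dx,\quad\text{so that}\quad\int\psi\,d(P-Q)=c_d\int h\,\Lambda\psi.$$

Let $\varphi$ be $1$-Lipschitz on the unit ball with $\varphi(0)=0$. Extend it to a $1$-Lipschitz function on $\R^d$ that vanishes outside $B(0,2)$. Fix a smooth probability density $J$ supported in the unit ball. For $\delta\in(0,1]$ put $\psi(x)=\int\varphi(x-\delta y)J(y)\,dy$. Then $|\psi-\varphi|\le\delta$ and
$$\Lambda\psi(x)=\delta^{-d-1}\int\big(\varphi(x-\delta y)-\varphi(x)\big)\Lambda J(y)\,dy.$$
Moreover
$$\int(1+\|x\|)\,|\varphi(x-\delta y)-\varphi(x)|\,dx\le C\delta(1+\|y\|)^2,$$
and $(1+\|y\|)^2\Lambda J(y)$ is integrable because $d\ge2$. With \eqref{hbound} this gives $|\int\varphi\,d(P-Q)|\le2\delta+C\epsilon\delta^{-d}$. Take $\delta=\epsilon^{1/(d+1)}$ and use Kantorovich duality.

\emph{Optimality.} Let $\vartheta(z)$ be the polar angle of $(z_1,z_2)$. Fix a smooth nonzero $\chi\ge0$ that is invariant under rotations of $(z_1,z_2)$, is bounded by the density of $P$, and has compact support in $\{z_1^2+z_2^2>1/4,\ \|z\|<1\}$. Define the law
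$$P_k(dz)=P(dz)+\chi(z)\cos(k\vartheta(z))\,dz.$$
The functions $k^{-1}\chi\cos(k\vartheta)$ are uniformly Lipschitz, and their integrals against $P_k-P$ equal $(2k)^{-1}\int\chi^2$. So $W_1(P_k,P)\ge c/k$.

For a smooth $\psi$ supported in $\supp\chi$ and with the same invariance, put
$$T_k\psi(x)=\int\|x-z\|\psi(z)\cos(k\vartheta(z))\,dz.$$
We claim that, with $C$ depending on $\psi$,
\begin{equation}\label{osc}
\begin{gathered}
\sup_{\R^d}|T_k\psi|\le Ck^{-d-1},\qquad\sup_{\R^d}\|\nabla T_k\psi\|\le Ck^{-d},\\
\sup_{\|x\|\le1/4}\|\nabla T_k\psi(x)\|\le Ck^{-d-2}.
\end{gathered}
\end{equation}
Take a smooth $\zeta$ equal to $1$ on $B(0,1/2)$ and to $0$ outside $B(0,1)$, and split $\|y\|=\|y\|\zeta(ky)+K(y)$. The first term contributes $O(k^{-d-1})$ to $T_k\psi$ and $O(k^{-d})$ to its gradient. It contributes nothing when $\|x\|\le1/4$.

The second term vanishes for $\|y\|<1/(2k)$ and satisfies $|\partial^\nu K(y)|\le C_\nu\|y\|^{1-|\nu|}$. Integrate by parts $d+2$ times with the field $z_1\partial_2-z_2\partial_1$, which annihilates $\psi$. The contribution to the derivative of order $j\in\{0,1\}$ is then at most
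$$Ck^{-d-2}\int_{z\in\supp\chi,\ \|x-z\|\ge1/(2k)}\big(1+\|x-z\|^{-d-1-j}\big)\,dz.$$
The integral is $O(k^{1+j})$ for all $x$, and $O(1)$ for $\|x\|\le1/4$. This proves \eqref{osc}.

Let $h_k=T_k\chi$, so that $F_{P_k}=F_P+\nabla h_k$. For $\|x\|\le1/4$ the required bound on the depths follows from \eqref{osc}. For the other points, differentiate the identity $h_k(\lambda x)=\lambda^{d+1}T_k[\chi(\lambda\,\cdot)](x)$ at $\lambda=1$:
$$\langle x,\nabla h_k(x)\rangle=T_k\big[(d+1)\chi+\langle z,\nabla\chi\rangle\big](x)=O(k^{-d-1}).$$
On $\{\|x\|\ge1/4\}$ the vector $F_P(x)$ is parallel to $x$ by symmetry, and its norm is bounded below by \eqref{outside} and \eqref{cone}. On this set, therefore,
$$\big|\|F_{P_k}\|-\|F_P\|\big|\le\frac{2|\langle F_P,\nabla h_k\rangle|+\|\nabla h_k\|^2}{\|F_P\|}\le C(k^{-d-1}+k^{-2d}),$$
which completes the proof.
\end{proof}

\section{An application to robust fusion}\label{s3}

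Let $\hat\theta_1,\hat\theta_2,\dots$ be estimators computed on successive blocks of a fixed size. Assume that they form a stationary ergodic sequence, for instance an iid one, with marginal law $P$. Let $P_m$ be the empirical law of the first $m$ of them.

\begin{corollary}
If $P$ is not collinear and $\theta$ is its median, the following hold almost surely as $m\to\infty$.
\begin{enumerate}
\item[(i)] Every asymptotically deepest sequence for $(P_m)$ converges to $\theta$, and the depth regions converge as in Theorem \ref{t2}(b).
\item[(ii)] If $P$ has no atoms, a deepest point chosen among $\hat\theta_1,\dots,\hat\theta_m$ converges to $\theta$ if and only if $\theta\in\supp P$.
\end{enumerate}
\end{corollary}
\begin{proof}
The ergodic theorem, applied to a countable convergence-determining class, gives $P_m\to P$ weakly almost surely. Theorems \ref{t1} and \ref{t2} give (i).

In (ii), the $\hat\theta_i$ almost surely form a dense subset of the closed set $\supp P$, so the condition is necessary. If it holds, then $\sup_iD(\hat\theta_i,P)=1$, because $D(\cdot,P)$ is continuous and equals $1$ at $\theta$. By Theorem \ref{t2}(d), $\max_{i\le m}D(\hat\theta_i,P_m)\to1$. The chosen points are thus asymptotically deepest, and (i) applies.
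\end{proof}

Part (i) covers thresholded, discrete and unit-norm estimators, for which H1 fails.

\section{Concluding remarks}\label{s4}

\begin{itemize}
\item The consistency theorem of \cite{acfg} holds without H1, under a condition on $P$ that is necessary and sufficient.
\item At every non-collinear law, convergence of the depth regions is the same as weak convergence, in any dimension and with no condition on the approximating laws.
\item For laws on a ball of $\R^d$, $d\ge2$, the optimal H\"older exponent for recovering the law from its depth is $1/(d+1)$.
\item Assumption H2 is used only in Theorem \ref{t3}. We do not know whether it can be removed there.
\end{itemize}

\end{document}
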